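# An inner-loop sharing penalty prevents feature sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Fumero et al. learn representations by fitting linear heads with a sparsity penalty and an entropy penalty that rewards sharing features across tasks. Both penalties act in the inner loop of a bi-level problem, and on real data the tasks are random $C$-way subsets of $K$ classes. We ask which backbone this procedure prefers. For bounded but otherwise unconstrained features, the sharing penalty has the opposite of its intended effect. Without it, codes with $O(C^2\log K)$ features are optimal. With any sufficiently small positive weight and width at least $K$, every optimal solution spreads its weight uniformly over at least $K-1$ features. For $C\ge3$ and widths up to order $K^{C/2}$, these features are exactly the class indicators. A quantitative version covers approximate optima and mini-batches. If the backbone also minimizes the penalty, the entropy is at most $\log C+2$ for every $K$, and the most shared solutions are factorial codes for $C=2$ and, asymptotically, include Bloom filters for large $C$.

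## 1 Introduction

Supervision from many tasks is a promising route to representations that expose the factors of variation of real data [1, 2]. Fumero et al. [1] ask two things of such a representation:

- *Sparse sufficiency*: each task should need few features. This is encouraged by an $L_1$ penalty on the linear heads.
- *Minimality*: different tasks should reuse features. This is encouraged by penalizing the entropy of feature usage in a batch of tasks.

Only the heads minimize these penalties. The backbone minimizes the query loss of the fitted heads, so it can choose features that leave the entropy penalty nothing to act on. We ask whether it does so: **does a backbone trained around a feature-sharing learner learn features that can be shared?**

We study the tasks used on real data in [1], where an episode is a random subset of the classes. They allow a great deal of sharing, since one binary attribute can separate half of all pairs of classes. Our contributions are as follows.

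- We determine the optimal outer loss and show that, without the sharing penalty, codes of logarithmic width attain it.
- We show that a positive sharing weight removes all these compact solutions. The optima that remain use at least $K-1$ features, and for $C\ge3$ they are one-hot over a polynomial range of widths.
- We show that low entropy costs outer loss uniformly in $K$, also with mini-batches.
- We show that letting the backbone minimize the penalty restores sharing. We compute the least entropy exactly for $C=2$ with $K$ a power of two, and up to $o(1)$ for large $C$.

## 2 Method

### 2.1 Sparse and shared heads on class episodes

Fix $K>C\ge2$ and write $n=C-1$. Class $a\in[K]$ has input distribution $\mathcal P_a$, and these distributions have disjoint supports. A backbone is any measurable map $g$ from inputs to $[0,1]^M$. Some bound on the features is needed, since otherwise rescaling removes the $L_1$ penalty [2].

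An *episode* $t$ is a set of $C$ classes, and a *slot* is a pair $(t,a)$ with $a\in t$. A *batch* is a finite list of episodes. The *full batch* lists every episode once. Each slot has a logit
$$f_{t,a}(x)=\langle\phi_{t,a},g(x)\rangle+\eta_{t,a},$$
with an unpenalized bias $\eta_{t,a}$. We write $\phi$ for all head parameters. Unless otherwise indicated, $\mathbb E$ averages over the slots of the batch and over $x\sim\mathcal P_a$.

**Penalties.** Let $\mathcal L$ be the average cross entropy, with the softmax taken within each episode. Define
$$A_m=\mathbb E|\phi_{t,a,m}|,\qquad L=\sum_mA_m,\qquad p_m=\frac{A_m}{L},\qquad H=-\sum_mp_m\log p_m,$$
with $H=0$ if $L=0$. Then $L$ and $H$ are the two regularizers of [1]. The extra normalizing factor in their entropy only rescales it and adds a constant. Feature $m$ is *used* if $A_m>0$, and $e^H$ is the effective number of features.

**Isolation.** The *sides* of feature $m$ are the set $U_m$ of classes on which $g_m=1$ almost surely and the set $Z_m$ on which $g_m=0$ almost surely. A class may be on neither side. The feature *isolates* $(t,a)$ if $a$ is on one side and $t\setminus\{a\}$ is on the other.

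### 2.2 Training method

We take support and query sets large enough that both losses equal $\mathcal L$. The inner objective is
$$J(g,\phi)=\mathcal L+\alpha L+\beta H,\qquad 0<\alpha<1-1/C,\quad\beta\ge0,$$
and the bi-level problem is
$$\min_{g,\phi}\ \mathcal L\quad\text{subject to $\phi$ being a local minimizer of }J(g,\cdot).\tag{1}$$
We allow local minimizers because $J$ is not convex, and we also treat global inner minimizers. The *joint problem* minimizes $J$ over both $g$ and $\phi$.

Set
$$\ell_0=\log\frac1{1-\alpha},\qquad\gamma_0=\log\frac{n(1-\alpha)}{\alpha}>0,$$
$$\Delta=\mathcal L-\ell_0,\qquad D=\mathcal L+\alpha L-\ell_0-\alpha\gamma_0 .$$
We will see that $D\ge0$ always. A pair $(g,\phi)$ is *tight* if $D=0$. Throughout, $c>0$ is a sufficiently small constant depending only on $C$ and $\alpha$.

### 2.3 Theoretical analysis

The sharing penalty can never lower the outer loss below what sparsity alone achieves.

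**Proposition 2.1.** *For every batch, backbone and $\beta\ge0$, each local inner minimizer satisfies*
$$0\le D\le(1-\alpha)\gamma_0\,\Delta .$$
*Thus $\mathcal L\ge\ell_0$, with equality exactly for tight pairs. For $\beta=0$, a backbone attains $\ell_0$ if and only if every slot is isolated by some feature. Width $M_0=C\lceil3(C+3)\log K\rceil$ suffices, and $\lceil\log_2K\rceil$ suffices when $C=2$.*

Our main result describes what remains optimal when $\beta>0$.

**Theorem 2.2.** *Consider the full batch and $\beta>0$.*

*(a) If $M\ge K$ and $\beta\le c$, the minimum of (1) is $\ell_0$. If also $\beta\le c/\log K$, there is a backbone for which every global inner minimizer has loss $\ell_0$.*

*(b) Take any feasible point of (1) with loss $\ell_0$, and let $N$ be the number of used features. Each slot is isolated by exactly one used feature, usage is uniform, and*
$$e^H=N\ge K-1 .$$

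*(c) If moreover $C\ge3$, then either the used features are the $K$ class indicators, up to order and $g_m\mapsto1-g_m$, or*
$$N\ge\frac12\left(\frac{K-1}{2(C-1)}\right)^{C/2}.$$

The preference for high entropy does not depend on exact optimality or on the full batch.

**Theorem 2.3.** *Let $0<\beta\le1$, let the batch consist of $T$ independent uniform episodes, and let the heads be global inner minimizers.*

*(a) Fix a backbone and an integer $k$ with $\max(C,5)\le k\le K$. Except with probability $(M+1)^k\exp(-T/(8k^C))$,*
$$H\le\log(k-2)-1\quad\Longrightarrow\quad\Delta\ge c\,\beta^2k^{-4C}.$$
*For the full batch the implication always holds.*

*(b) For odd $Q$ with $3\le Q\le\min(K,M)$ and $\beta\log Q\le c$, some backbone has expected excess loss $\Delta$ at most*
$$c^{-1}\Big(1/Q+Q/K+\sqrt{Q/T}\Big)^{1/2}.$$

To combine the two parts, take $\beta$ small and $Q\approx\beta^{-6}$, and then take $K$, $M$ and $T/\log M$ large. The best expected excess loss is $O(\beta^3)$, while entropy below any fixed level costs order $\beta^2$. So a backbone within $\beta^3$ of the optimum exceeds that level on all but an $O(\beta)$ fraction of batches.

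The joint problem behaves as intended. Let $H^*(K,C)$ be the infimum of $H$ over tight pairs of any width on the full batch. This is the joint problem with sparsity given priority over sharing. Let $h$ denote binary entropy.

**Theorem 2.4.** *Consider the full batch.*

*(a) For every $\beta>0$ and $M\ge M_0$, every minimizer of the joint problem has $H\le\log C+2$.*

*(b) For $C=2$ and $K=2^r$, $H^*$ is the entropy of $\big(\frac K{K-1}2^{-j}\big)_{j=1}^r$, which is less than $2\log2$. The sets of used features that attain it are exactly the bijections from the classes to $\{0,1\}^r$.*

*(c) As $C\to\infty$ and $K/C\to\infty$,*
$$H^*=\log C+h_*+o(1),\qquad h_*=\min_{\lambda>0}\big[e^\lambda h(e^{-\lambda})-\log\lambda\big]\approx1.752 .$$
*This value is attained asymptotically by a partitioned Bloom filter of the label, that is, by one-hot codes of independent hashes into about $1.36\,C$ cells each.*

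**Remarks.** The marginal cost of weight on feature $m$ is
$$\alpha+\frac\beta L\Big(\log\frac1{p_m}-H\Big).$$
Its usage-weighted mean is $\alpha$. The entropy term therefore makes popular features cheaper and rare features dearer, without changing the average. By Proposition 2.1, the backbone cannot profit from this distortion. It avoids the distortion by making all used features equally popular and leaving no slot a choice between them. On class episodes this requires many features.

**Relation to [1] and [2].** The identifiability statement of [1] takes minimality as a hypothesis, whereas we ask whether training produces it. Lachapelle et al. [2] consider both inner and outer placements of a sparsity penalty and report very similar empirical results. For the sharing penalty, Theorems 2.2 and 2.4 separate bi-level from joint training: the effective number of features is at least $K-1$ in one and at most $e^2C$ in the other.

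## 3 Related work

**Learning from multiple tasks.** Work following [1, 2] extends identifiability from task sparsity to nonlinear and nonparametric settings [3, 4]. It concerns representations that minimize a sparsity criterion. We know of no earlier analysis of how the outer loop responds to an inner sharing penalty.

**Neural collapse.** Treating features as free variables comes from the study of neural collapse [5–7], as does bounding cross entropy through an average margin. Jiang et al. [8] treat many classes in low dimension with a single head. Collapse in episodic training has been studied empirically [9], and Wang et al. [10] relate episodic losses to global classification. Here every episode has its own sparse head, and the heads are coupled by a nonconvex penalty.

**Codes and coverings.** Binary codes that isolate every slot are frameproof codes [11], close relatives of superimposed codes [12]. Their existence at logarithmic width is classical. Lemma B.1 is the Graham–Pollak theorem [13] when $C=2$, and we adapt Tverberg's proof [14]. The packing step in Appendix B is Johnson's argument [15]. Choosing a tight head of least entropy is an instance of minimum-entropy set cover [16], but we also optimize the set system. Factorial codes [17] and Bloom filters [18] are classical. The least failure probability of random cover-free systems, a different objective from usage entropy, is studied in [19, 20].

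## 4 Examples

**Binary factors.** Let the classes be the $K=2^r$ combinations of $r\ge2$ binary factors, let $C=2$, and let the backbone output those factors.

- For $\beta=0$ this backbone is optimal.
- It attains $H^*$, although so does every relabeling of the cube.
- For any $\beta>0$ it cannot attain $\ell_0$, because $r<K-1$.

Its global inner minimizers have $H<2\log2$, by comparison with the best tight head. Theorem 2.3(a) with $k=13$ then gives an excess loss of order at least $\beta^2$, uniformly over $r\ge4$ and $\beta\le1$.

**Five-way episodes.** The real-data experiments of [1] use $C=5$ when there are more than five classes. Formula (8) below, with $Q=7$, shows that joint minimizers of sufficient width have $e^H<26$ for every $K$. In the regime of Theorem 2.2(a), bi-level optima have $e^H\ge64$ for 65 classes and $e^H\ge999$ for 1000 classes.

## 5 Conclusions

On class episodes, a sharing penalty confined to the inner loop favors backbones that leave the heads nothing to share. Including the penalties in the backbone's objective removes this incentive and gives an entropy bounded independently of the number of classes.

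**Limitations and future work.** Our results concern optima with bounded, unconstrained features and population losses. They do not describe finite training from a pretrained network or the factor-based synthetic tasks of [1], so they do not contradict the experiments there. We have not determined the optimum of (1) for large $\beta$, and we do not claim that the exponents in Theorems 2.2(c) and 2.3 are sharp. Testing the predicted growth of usage entropy during training is a natural next step.

## A Proof of Proposition 2.1

In Appendices A–D, constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $C$ and $\alpha$. We first write $D$ as a sum of nonnegative terms, then describe tight pairs, and finally use the scale invariance of $H$.

**Decomposition of $D$.** Let $\mu_a=\mathbb E_{\mathcal P_a}g$, and put
$$\delta_{t,a}=\mu_a-\frac1n\sum_{b\in t\setminus\{a\}}\mu_b,\qquad s_{t,a}=\sum_m\big(|\phi_{t,a,m}|-\phi_{t,a,m}\delta_{t,a,m}\big).$$
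We have $|\delta_{t,a,m}|\le1$, with equality exactly when $m$ isolates $(t,a)$. So each term of $s_{t,a}$ is nonnegative. A weight is *correctly signed* if $\phi_{t,a,m}\delta_{t,a,m}>0$.

For $x\sim\mathcal P_a$, let $v\in\mathbb R^n$ be the vector of margins $v_b=f_{t,a}(x)-f_{t,b}(x)$, and let $\bar v$ be its mean. For distinct $a,b\in t$,
$$\mathbb E_{\mathcal P_a}[f_{t,a}-f_{t,b}]+\mathbb E_{\mathcal P_b}[f_{t,b}-f_{t,a}]=\langle\phi_{t,a}-\phi_{t,b},\mu_a-\mu_b\rangle.\tag{2}$$
Summing over pairs gives $L=\mathbb E\bar v+\mathbb Es$. Hence
$$D=\mathbb EF(v)+\alpha\,\mathbb Es,\qquad F(v)=\log\Big(1+\sum_be^{-v_b}\Big)+\alpha\bar v-\ell_0-\alpha\gamma_0 .\tag{3}$$

The function $F$ has bounded gradient and bounded, positive definite Hessian. Both $F$ and $\nabla F$ vanish at $\gamma_0\mathbf 1$. Thus $D\ge0$.

Let $\psi(r)=\sqrt{1+r^2}-1$. It is convex, 1-Lipschitz and comparable to $\min(r^2,|r|)$. The properties of $F$ give
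$$F(v)\gtrsim\psi(\|v-\gamma_0\mathbf 1\|),\qquad\|\nabla F\|^2\lesssim F .$$
Write $L_t$ and $D_t$ for the values of $L$ and $D$ on the single episode $t$. It follows that
$$\mathbb E\|v-\gamma_0\mathbf 1\|\lesssim\sqrt D+D,\qquad L_t\lesssim1+D_t .\tag{4}$$

Given numbers $(w_a)_{a\in t}$, let $\bar w_a=w_a$ if $C\ge3$, and let $\bar w_a$ be the average of the two numbers if $C=2$. In both cases
$$|\bar w_a-\gamma_0|\le\sum_{\{b,b'\}\subseteq t}|w_b+w_{b'}-2\gamma_0| .\tag{5}$$
When $C=2$, the two slots of an episode are isolated by the same features.

**Tight pairs.** By (3), $D=0$ exactly when all margins equal $\gamma_0$ almost surely and all nonzero weights are correctly signed and on isolating features. Then $\mathcal L=\ell_0$. With $w_a=\|\phi_{t,a}\|_1$, equations (2) and (5) give $\bar w_a=\gamma_0$.

Conversely, suppose every slot is assigned an isolating feature. Taking the logit to be $\gamma_0g_m$ or $\gamma_0(1-g_m)$, whichever is positive on the slot's own class, gives a tight pair.

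**The lower bound.** Define $\gamma$ by $ne^{-\gamma}=\sum_be^{-v_b}$. The cross entropy is $\ell(\gamma)=\log(1+ne^{-\gamma})$. With $u=-\ell'(\gamma)$, it also equals $-\log(1-u)$. Let $\omega_b=e^{\gamma-v_b}/n$, a probability vector. Then
$$\sum_b\omega_bv_b=\gamma-\sum_b\omega_b\log(n\omega_b)\le\gamma .$$

Scaling all weights and biases by a common factor leaves $H$ unchanged. Stationarity in this direction gives
$$\alpha L=\mathbb E\Big[u\sum_b\omega_bv_b\Big]\le\mathbb E[u\gamma].$$
Convexity of $\ell$ gives $\ell(\gamma)+u\gamma\le\ell_0+u\gamma_0$, so $D\le\gamma_0\,\mathbb E(u-\alpha)$. Convexity of $-\log(1-u)$ at $u=\alpha$ gives $\mathbb E(u-\alpha)\le(1-\alpha)\Delta$. This proves the inequality.

For $\beta=0$, a tight head minimizes $J$, which proves the characterization. Binary labels give the width for $C=2$. The width $M_0$ is constructed at the start of Appendix E. ∎

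## B Proof of Theorem 2.2(b, c)

**Uniform usage.** By Proposition 2.1 the pair is tight, so it minimizes $D$ globally. The derivative of $D$ in any nonzero weight therefore vanishes. Since $\beta>0$, so does that of $H$. As
$$\frac{\partial H}{\partial A_m}=\frac{\log(1/p_m)-H}{L},\tag{6}$$
every used feature has $p_m=e^{-H}=1/N$.

**Unique isolation.** Since $\bar w_a=\gamma_0$, every slot is isolated by a used feature. Suppose some slot is isolated by two. When $C=2$, pass if necessary to the slot of that episode that has nonzero weight. Move a small amount of weight to a different used isolating feature, with the correct sign, and adjust the bias. The logits and $L$ are unchanged. Usage becomes nonuniform on the same $N$ features, so $H$ decreases. This contradicts local minimality.

It follows that $A_m$ is $\gamma_0$ times the fraction of slots isolated by $m$. So each used feature isolates a fraction $1/N$ of the slots. The next lemma completes (b).

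**Lemma B.1.** *Let $(U_m,Z_m)_{m\le N}$ be pairs of disjoint subsets of $[k]$, where $k\ge C$. If every slot on $[k]$ is isolated by exactly one pair, then $N\ge k-1$.*

*Proof.* For $a\ne b$, count the episodes $t\ni a,b$ according to the pair that isolates $(t,a)$. Pair $m$ contributes $\binom{|Z_m|-1}{n-1}$ if $(a,b)\in U_m\times Z_m$, and $\binom{|U_m|-1}{n-1}$ if $(a,b)\in Z_m\times U_m$. So for some numbers $\xi_m,\xi_m'$,
$$\binom{k-2}{n-1}(\mathbf 1\mathbf 1^\top-I)=\sum_m\big(\xi_m\mathbf 1_{U_m}\mathbf 1_{Z_m}^\top+\xi'_m\mathbf 1_{Z_m}\mathbf 1_{U_m}^\top\big).$$
If $N\le k-2$, some nonzero vector is orthogonal to $\mathbf 1$ and to every $\mathbf 1_{U_m}$. At that vector the left quadratic form is negative and the right one is zero. ∎

**Few features have a large side opposite a given class.** Let $n\ge2$ and $\Lambda=\sqrt{2n(K-1)}$. Fix a class $a$. For two used features that have $a$ on a side, the opposite sides share at most $n-1$ classes, since otherwise a slot would be isolated twice.

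At most $2(K-1)/\Lambda$ of these opposite sides have size greater than $\Lambda$. Otherwise $j=\lfloor2(K-1)/\Lambda\rfloor+1$ of them would have a union of size at least
$$j\Lambda-\binom j2(n-1)\ge\frac{j\Lambda}2>K-1 .$$

**Rigidity.** The indicator of $a$, or its complement, isolates exactly the slots of class $a$. If all used features have this form, unique isolation gives exactly one per class.

Otherwise take a used feature of another form. Let $B$ be its larger side and let $a$ be on its other side. Then $n\le|B|\le K-2$. We claim that some used feature has both sides of size at most $\Lambda$. This is immediate if $|B|\le\Lambda$.

If $|B|>\Lambda$, pick $b\notin B\cup\{a\}$. For each $(n-1)$-set $R\subset B$, let $m_R$ be the used feature that isolates $a$ in the episode $R\cup\{a,b\}$. Its side opposite $a$ contains $b$, so that side differs from $B$ and meets $B$ exactly in $R$. The features $m_R$ are therefore distinct, and their number is
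$$\binom{|B|}{n-1}\ge|B|>\Lambda\ge\frac{4(K-1)}\Lambda .$$
Each has one side opposite $a$ and the other opposite $b$. By the packing bound, at most $4(K-1)/\Lambda$ of them have a side larger than $\Lambda$. This proves the claim.

Such a feature isolates at most a fraction $2(\Lambda/(K-1))^C$ of the slots. That fraction equals $1/N$, which proves (c). ∎

## C Proof of Theorems 2.2(a) and 2.3(b)

**Backbones.** Split the classes into $Q$ groups whose sizes differ by at most one.

- For $C\ge3$, use the $Q$ group indicators.
- For $C=2$ and odd $Q$, take a regular tournament on the groups. Feature $m$ is $1$ on group $m$, $0$ on the groups that $m$ beats, and $1/2$ elsewhere.

Set any further features to zero. Call an episode *clean* if its classes lie in distinct groups. Each slot of a clean episode is isolated by exactly one feature, and all other features have $|\delta_{t,a,m}|\le1/2$.

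Let $\nu_m$ be the fraction of all slots that lie in clean episodes and are isolated by $m$. Put $\epsilon=\sum_{m\le Q}|\nu_m-1/Q|$. The fraction of unclean episodes is at most $\epsilon$. Let $\phi^0$ be tight on clean episodes and zero on the others. It has $D\lesssim\epsilon$ and $H\le\log Q$.

**$D$ controls usage.** Take any head and put $w_a=\|\phi_{t,a}\|_1$. In a clean episode, $\phi_{t,a}$ is within $4s_{t,a}$ in $\ell_1$ of the vector that puts the correctly signed weight $w_a$ on the isolating feature. So the right side of (2) is $w_a+w_b+O(s_{t,a}+s_{t,b})$. By (3) and (5),
$$\psi(\bar w_a/\gamma_0-1)\lesssim D_t .$$
Let $z_m$ be the mean of $\bar w_a/\gamma_0$ over the slots counted by $\nu_m$, with $z_m=1$ if there are none. Jensen's inequality gives $\sum_m\nu_m\psi(z_m-1)\lesssim D$.

Merge the usage of the zero features into $A_1$, which can only lower the entropy. Using (4) on the unclean episodes,
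$$\sum_{m\le Q}|A_m/\gamma_0-\nu_mz_m|\lesssim D+\epsilon .$$
For $\kappa\ge0$ we have $\psi(\kappa z-1)\le2\kappa\psi(z-1)+3|\kappa-1|$. This follows from the Lipschitz property, using $\psi(\kappa r)\le2\kappa\psi(r)$ when $\kappa\le2$ and $\psi(\kappa r)\le\kappa(1+\psi(r))$ when $\kappa>2$. Apply it with $\kappa=Q\nu_m$ and put $y_m=QA_m/\gamma_0$. Then
$$\Psi:=\frac1Q\sum_m\psi(y_m-1)\lesssim D+\epsilon .$$

**$D$ controls entropy.** Suppose $\Psi<1/10$. By Jensen's inequality, the mean $\bar y$ lies in $[1/2,3/2]$. The function $\Phi(y)=y\log y-y+1$ satisfies $0\le\Phi(y)\lesssim\psi(y-1)\log(2+y)$. Therefore
$$\bar y(\log Q-H)\le\frac1Q\sum_m\Phi(y_m)-\Phi(\bar y)\lesssim\Psi\log\big(2+\max_my_m\big),$$
where $\max_m y_m\le2Q$. If instead $\Psi\ge1/10$, we use $H\ge0$. In both cases
$$\log Q-H\lesssim(D+\epsilon)\log Q .\tag{7}$$
The factor $\log Q$ on the right can be dropped when all $y_m$ are close to $1$.

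**Theorem 2.2(a).** Use singleton groups and $Q=K$. If $C=2$ and $K$ is even, use the tournament on $Q=K-1$ classes and give the remaining class its own group, with value $0$ on every feature. In all cases every episode is clean, the isolation property above holds, and $\epsilon=0$. So
$$J(\phi)-J(\phi^0)=D-\beta(\log Q-H).$$
By (7), this is at least $D/2$ near $\phi^0$ when $\beta\le c$, and everywhere when $\beta\le c/\log K$. In the first case $\phi^0$ is a local minimizer. In the second it is a global minimizer, and every global minimizer is tight. ∎

**Theorem 2.3(b).** Comparing a global minimizer with $\phi^0$ gives $D\le O(\epsilon)+\beta(\log Q-H)$. By (7), $D\lesssim\epsilon$. Cross entropy is Lipschitz in the margins, so (4) gives $\Delta\lesssim\sqrt\epsilon$.

On the full batch, a fraction $O(1/Q)$ of the episodes is unclean, and group sizes are $(1+O(Q/K))K/Q$. There $\epsilon\lesssim1/Q+Q/K$. On a random batch, the variance of $\nu_m$ is at most its mean divided by $T$. By Cauchy–Schwarz, sampling adds at most $\sqrt{Q/T}$ to the expectation of $\epsilon$. Jensen's inequality completes the proof. ∎

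## D Proof of Theorem 2.3(a)

We make each step of the proof of Theorem 2.2(b) approximate. Let $\theta=c_1k^{-C}$ for a small constant $c_1$, and let $\tau=\beta\theta$. Suppose that $H\le\log(k-2)-1$ and $\Delta\le\beta^2\theta^4$. By Proposition 2.1 and (4), $D\lesssim\beta^2\theta^4$ and $L\asymp1$.

**Usage is nearly uniform.** Multiply all weights on each used feature $m$ by $1+r\chi_m$, where $\chi_m$ is the sign of $\log(1/p_m)-H$. At $r=0$, the margins change at rate $O(L_t)$ and $s_{t,a}$ changes at rate at most $s_{t,a}$. By (3), (4) and the bounds on $\nabla F$, the derivative of $D$ is $O(\sqrt D)$. Stationarity and (6) give
$$\sum_mp_m\,|\log(1/p_m)-H|\lesssim\sqrt D/\beta\lesssim\theta^2 .$$
Let $G$ be the set of used features with $|\log(1/p_m)-H|\le\theta$. The usage outside $G$ is $O(\theta)$, and $|G|\le e^{H+1}\le k-2$.

**Most slots are covered.** Define the approximate sides $\{a:\mu_{a,m}\ge1-\tau\}$ and $\{a:\mu_{a,m}\le\tau\}$. Say that $m$ *covers* a slot if it isolates the slot with respect to these sides. Call a weight *good* if it is correctly signed and its feature lies in $G$ and covers its slot.

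A weight that is wrongly signed, or whose feature does not cover its slot, contributes at least $\tau/n$ times its size to $s_{t,a}$. So the average mass of weights that are not good is $O(\theta+D/\tau)=O(\theta)$.

Let $w_a$ now denote the total good weight of a slot. On average, the right side of (2) differs from $w_a+w_b$ by $O(\theta)$ in absolute value. By (4) and (5),
$$\mathbb E|\bar w_a-\gamma_0|\lesssim\theta .$$
In particular, $G$ covers all but an $O(\theta)$ fraction of the slots.

**Few slots are covered twice.** Let $\omega$ be the fraction of slots covered by at least two features of $G$. They carry average good weight at least $\gamma_0\omega-O(\theta)$. Split $G$ at random into donors and receivers. With probability at least $1/4$, a given one of these weights is on a donor while its slot is also covered by a receiver. Fix a split for which such weights have total mass
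$$\zeta L\ge\tfrac14\big(\gamma_0\omega-O(\theta)\big).$$

Move each of them to a covering receiver, with the correct sign, and adjust the bias. On every class of the episode, a covering feature or its complement is within $\tau$ in mean of the indicator of the slot's class. So $\mathcal L$ rises by $O(\tau\zeta)$. Cancellation can occur only against wrongly signed weights, so the new total weight satisfies $L-O(D)\le L'\le L$.

Let $A'$ and $p'$ describe the new usage. Since $\sum_mA_m(\log(1/p_m)-H)=0$,
$$H(p')-H=\frac1{L'}\sum_{m\in G}(A'_m-A_m)\Big(\log\frac1{p_m}-H\Big)-\mathrm{KL}(p'\,\|\,p).$$
The first term is $O(\theta\zeta)$. The donors lose probability at least $\zeta-O(D)$, so Pinsker's inequality gives $\mathrm{KL}(p'\|p)\ge2(\zeta-O(D))_+^2$. Global optimality now yields
$$\beta\,(\zeta-O(D))_+^2\lesssim\beta\theta\zeta+\tau\zeta .$$
Hence $\zeta\lesssim\theta$ and $\omega\lesssim\theta$. Thus $G$ covers all but an $O(\theta)$ fraction of the batch's slots exactly once.

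**Contradiction.** Fix any set of at most $k-2$ features. Call an episode *bad* if this set does not cover each of its slots exactly once. By Lemma B.1, every $k$-set of classes contains a bad episode. Averaging over $k$-sets, at least a fraction $1/\binom kC\ge k^{-C}$ of all episodes is bad.

The approximate sides do not depend on the batch. By Chernoff's bound, a random batch has bad fraction below $k^{-C}/2$ with probability at most $\exp(-T/(8k^C))$. There are at most $(M+1)^k$ sets of features to consider. Outside the union of these events, and always for the full batch, $G$ fails on at least a fraction $k^{-C}/(2C)$ of the slots. For small $c_1$ this contradicts the bound $O(\theta)$. ∎

## E Proof of Theorem 2.4

**Hash codes and part (a).** Draw a sequence of independent uniformly random maps from $[K]$ to $[Q]$, and use the indicators of their cells as features. Assign $(t,a)$ to the cell of $a$ in the first map where no other class of $t$ shares that cell. Almost surely this gives a tight pair of finite width.

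For a fixed slot, each map succeeds with probability $\sigma=(1-1/Q)^n$. So a cell of the $j$-th map has expected usage $\sigma(1-\sigma)^{j-1}/Q$. By concavity, the expected entropy is at most
$$\log Q+h(\sigma)/\sigma .\tag{8}$$

The function $h(\sigma)/\sigma$ is decreasing. For $Q=C$ we have $\sigma>1/e$, so (8) is less than $\log C+1.79$. There are at most $K^C$ slots, so the first $\lceil3(C+3)\log K\rceil$ maps serve all of them with probability at least $1-K^{-3}$. Conditioning on this event gives a tight pair of width $M_0$ with
$$H\le\frac{\log C+1.79}{1-K^{-3}}\le\log C+2 .$$
A joint minimizer therefore has $D+\beta H\le\beta(\log C+2)$. Since $D\ge0$, (a) follows.

**Part (b).** In a tight pair every episode has the same total weight, all of it on isolating features. Take any $j\le r$ features and split the classes into $2^j$ cells by membership in their sets $U_m$. By convexity, at least $\frac K2(K2^{-j}-1)$ pairs lie within cells, and these features isolate none of them. So the $j$ largest usages sum to at most $\frac K{K-1}(1-2^{-j})$.

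Thus $p$ is majorized by $p^*=(\frac K{K-1}2^{-j})_{j\le r}$. Entropy is strictly Schur concave, so $H\ge H(p^*)$, with equality only when $p$ is a permutation of $p^*$. Also $p^*$ strictly majorizes $(2^{-j})_{j\ge1}$, whose entropy is $2\log2$.

At equality exactly $r$ features are used. Each class defines a subcube of $\{0,1\}^r$ by fixing the coordinates in which it lies on a side. Every pair is isolated, so these $2^r$ subcubes are disjoint, and hence are distinct points. Conversely, given a bijection, assigning each pair to the first coordinate where it differs gives usage $p^*$.

**Part (c), upper bound.** Use (8) with $Q=\lceil C/\lambda_*\rceil$, where $\lambda_*\approx0.734$ attains $h_*$.

**Part (c), reduction to independent sampling.** Take a tight pair and put $\kappa_m=\log(1/p_m)$. Every slot has total weight $\gamma_0$. So $H$ is at least the average, over slots, of the smallest $\kappa_m$ of an isolating feature.

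Exchange sides so that $|U_m|\le K/2$. Keep only the features with $\kappa_m<\kappa_\infty:=2\log C$, of which there are fewer than $C^2$. Define
$$\kappa(a,B)=\min\big(\{\kappa_\infty\}\cup\{\kappa_m:\ m\text{ kept},\ a\in U_m,\ U_m\cap B=\emptyset\}\big).$$
The probability that $t\setminus\{a\}$ lies inside some kept $U_m$ is at most $C^22^{-n}$. Hence $H\ge\mathbb E\,\kappa(a,t\setminus\{a\})-o(1)$.

Let $B'$ contain each class other than $a$ independently with probability $\rho=(n-n^{2/3})/K$. By Chebyshev's inequality, $|B'|\le n$ except with probability $n^{-1/3}$. When $|B'|\le n$, we can couple so that $B'\subseteq t\setminus\{a\}$. Since $\kappa(a,\cdot)$ is increasing and at most $2\log C$,
$$H\ge\mathbb E\,\kappa(a,B')-o(1).$$

**Part (c), correlation inequality.** Harris's inequality [21] states that increasing events in a product measure on a Boolean cube are positively correlated. Fix $a$ and list the kept features with $a\in U_m$ in increasing order of $\kappa_m$. Put
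$$\sigma_m=(1-\rho)^{|U_m|-1},\qquad q_m=|U_m|/K .$$
Append an index $\infty$ with $\sigma_\infty=1$, and let $\pi_m=\sigma_m\prod_{m'<m}(1-\sigma_{m'})$ along the list.

The events $\{U_m\cap B'\ne\emptyset\}$ are increasing. So for $z<\kappa_\infty$, the probability that $\kappa(a,B')>z$ is at least $\prod_{\kappa_m\le z}(1-\sigma_m)$. Integrating over $z$ gives
$$\mathbb E_{B'}\,\kappa(a,B')\ge\sum_m\pi_m\kappa_m .$$

Define
$$W=\min_{1\le j\le K}\left[\log\frac Kj+\frac{h\big((1-\rho)^{j-1}\big)}{(1-\rho)^{j-1}}\right],$$
and set $p_\infty=C^{-2}$ and $q_\infty=e^{-W}$. The inequality $\log x\ge1-1/x$ gives
$$\pi_m\kappa_m\ge\pi_m\log\frac1{\pi_mq_m}+\pi_m-\frac{p_m}{q_m}.$$
The chain rule for entropy gives $\sum_m\pi_m\log(1/\pi_m)=\sum_m\pi_mh(\sigma_m)/\sigma_m$. Summing over the list,
$$\sum_m\pi_m\kappa_m\ge W+1-\sum_{m\text{ kept}:\ a\in U_m}\frac{p_m}{q_m}-\frac{e^W}{C^2}.$$
The sum on the right averages to at most $1$ over $a$. Thus $H\ge W-e^W/C^2-o(1)$.

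It remains to evaluate $W$ as $\rho\to0$. With $\lambda=\rho(j-1)$, the bracket defining $W$ is at least
$$\log(\rho K)+e^\lambda h(e^{-\lambda})-\log(\lambda+\rho).$$
For $\lambda\le\sqrt\rho$ the last term tends to $+\infty$. For $\lambda>\sqrt\rho$ it is at least $-\log\lambda-\sqrt\rho$. So $W\ge\log(\rho K)+h_*-o(1)$, and $j=\lceil\lambda_*/\rho\rceil$ gives a matching upper bound. Since $\rho K\sim C$, we have $W=\log C+h_*+o(1)$ and $e^W/C^2\to0$. This proves (c). ∎
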